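# Stepsize schedules cannot replace bias correction in decentralized gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gradient descent (DGD) trains a common model over a network while each agent stores a single vector. When the agents hold different data, DGD with a constant stepsize is biased. Methods such as EXTRA and gradient tracking remove the bias and converge linearly, but they store a second vector. Since well-chosen stepsizes can replace auxiliary variables in other problems, one may ask whether the second vector is needed. Existing impossibility results do not apply when both the stepsizes and the mixing weights vary over time. We prove that the second vector is needed. Our lower bound allows arbitrary real coefficients, which may be negative, unbounded, and chosen with full knowledge of the problem. On every vertex-transitive network, for a fixed condition number and small $\varepsilon$, a single-state method must spend $\Omega(\log(1/\varepsilon))$ times the communication cost of averaging to accuracy $\varepsilon$, unless it takes polynomially many gradient steps in $1/\varepsilon$. Gradient descent with repeated averaging matches this bound. In particular, for a fixed condition number and spectral gap, the best worst-case error of any DGD schedule after $k$ iterations is $\exp(-\Theta(\sqrt k))$, whereas two vectors give $\exp(-\Theta(k))$.

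## 1 Introduction

Training data are often spread over machines that can exchange messages only with their neighbors. Communication and memory are both scarce in such systems, because every vector that an agent sends or stores is as large as the model. The basic problem is
$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1.1}
$$
where the smooth and strongly convex loss $f_i$ is known only to agent $i$.

In decentralized gradient descent [NO09], each agent averages its model with those of its neighbors and takes a local gradient step. The local gradients do not vanish at the minimizer, so a constant stepsize only leads to a neighborhood of it [YLY16]. There are two standard remedies. One is to store a correction vector, as in EXTRA [SLWY15] and gradient tracking [NOS17, QL18]. This reaches accuracy $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ communication rounds. The other is to average many times after each gradient step, as in NEAR-DGD$^+$ [BBKW19]. This needs no correction vector, but takes $\mathcal O(\log^2(1/\varepsilon))$ rounds.

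Can a better schedule achieve the linear rate with one vector? Other problems suggest that it might. Chebyshev stepsizes replace momentum on quadratics [You53], and silver stepsizes partly replace it on strongly convex functions [AP25]. Negative stepsizes make gradient descent-ascent converge with no auxiliary variable [SA25]. For (1.1), the known impossibility results [QL18, SVL19] keep the mixing rule fixed over time, and NEAR-DGD$^+$ already lies outside their scope. To our knowledge, no lower bound beyond order $\log(1/\varepsilon)$ was known for general schedules. We answer the question in the negative.

First, we prove a lower bound that holds on each vertex-transitive network (Theorem 1). Let $\tau_W(\rho)$ be the number of rounds needed to average to accuracy $\rho$, let $\kappa$ be the condition number, and let $\zeta$ measure data heterogeneity. A method that stores one vector per agent needs
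$$
\Omega\big(\sqrt\kappa\,\log(1/\varepsilon)\,\tau_W(\varepsilon/\zeta)\big)
$$
rounds, or else $\varepsilon^{-\Omega(1)}$ gradient steps. One instance defeats all coefficient sequences at once.

Second, we derive a bound of order $\sqrt{\kappa/\gamma}\,\log^2(1/\varepsilon)$ for networks with spectral gap $\gamma$ (Corollary 2). This exceeds the optimal complexity with unrestricted memory by a factor of $\log(1/\varepsilon)$. The bound also covers nonlinear rules such as gradient clipping and locally adaptive stepsizes (Corollary 3).

Finally, we show that for fixed $\kappa$ the lower bound is tight on each of these networks (Proposition 4). Without the second vector, each constant factor of progress costs one averaging to the final accuracy. With it, averaging to constant accuracy suffices.

## 2 Preliminaries and Background

**Decentralized setting.** There are $N\ge2$ agents on a connected graph. They communicate through a symmetric doubly stochastic matrix $W$, whose nonzero off-diagonal entries are the edges. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. We say that $W$ has *spectral gap* $\gamma$ if $\lambda_2,\dots,\lambda_N\in[0,1-\gamma]$. For an array $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$, let $F(x)=\sum_if_i(x_i)$. One communication round is one multiplication by $\mathcal W=W\otimes I_d$.

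**Averaging time.** For $\rho\in(0,1)$, define
$$
\tau_W(\rho):=\min\Big\{\deg p:\ p\text{ is a real polynomial},\ p(1)=1,\ \max_{k\ge2}|p(\lambda_k)|\le\rho\Big\}.
$$
This function is nonincreasing and lies between $1$ and $N-1$. Taking powers of $p$ gives
$$
\tau_W(\rho^m)\le m\,\tau_W(\rho),\qquad m\in\mathbb N. \tag{2.1}
$$
With spectral gap $\gamma$, Chebyshev polynomials give $\tau_W(\rho)\le\lceil\log(2/\rho)/(2\sqrt\gamma)\rceil$. If $\rho<1/N$, every entry of $p(W)$ must be positive, so $\tau_W(\rho)$ is at least the diameter. By Lagrange interpolation, for all small enough $\rho$ it equals the number of distinct values among $\lambda_2,\dots,\lambda_N$.

**Methods with unrestricted memory.** The optimal number of rounds for networks with spectral gap $\gamma$ has order $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$ [SBBLM17]. It can be attained with local gradients alone [KSR20]. Methods based on repeated averaging or on increasing penalties have an additional logarithm in their guarantees [JXM14, BBKW19, LFYL20]. The lower bounds of [AS15, SBBLM17, YK26] let each agent keep all past vectors, so they cannot detect a cost of limited memory.

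**Earlier impossibility results.** Two results are closest to ours. Qu and Li [QL18] consider updates that apply fixed continuous maps to the current iterates and a scaled local gradient. They show that such updates cannot always contract the error by a fixed factor at every step. Sundararajan, Van Scoy and Lessard [SVL19] show that a linear time-invariant method needs at least two states to be exact. For convex losses, Jakovetić, Xavier and Moura [JXM14] give a lower bound for DGD with polynomially decaying stepsizes.

**Notations.** The class $\mathcal S_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. The minimizer of $f$ is $x_*$, and $\mathbf x_*=(x_*,\dots,x_*)$. For arrays, $\|x\|_N^2=\frac1N\sum_i\|x_i\|^2$. We write $a\vee b$ for the maximum and $a\wedge b$ for the minimum. The zero polynomial has degree $0$.

## 3 Single-State Algorithms

All methods start at the origin, and the problem is normalized as follows.

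**Assumption 1.** Each $f_i$ belongs to $\mathcal S_{\mu,L}$, where $L/\mu=\kappa$. Moreover, $\|x_*\|\le1$ and $\|\nabla f_i(x_*)\|\le L\zeta$ for all $i$, where $\zeta\ge1$.

A *single-state method* starts from $x^{(0)}=0$ and, for $t=0,\dots,T-1$, computes
$$
z^{(t)}=q_t(\mathcal W)\,x^{(t)},\qquad x^{(t+1)}=a_t(\mathcal W)\,x^{(t)}-b_t(\mathcal W)\,\nabla F\big(z^{(t)}\big), \tag{3.1}
$$
where $a_t,b_t,q_t$ are arbitrary real polynomials. Only the *state* $x^{(t)}$ is carried to the next step. We call $z^{(t)}$ the *query*. The method takes $T$ gradient steps, and we charge it
$$
R=\sum_{t<T}R_t\quad\text{rounds},\qquad R_t=\deg a_t\vee\deg b_t\vee\deg q_t .
$$
This charge may undercount the true communication, which only strengthens a lower bound.

The class contains DGD with any schedule of stepsizes and mixing weights,
$$
x^{(t+1)}=\alpha_tx^{(t)}+\alpha_t'\,\mathcal Wx^{(t)}-\eta_t\nabla F\big(x^{(t)}\big). \tag{3.2}
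$$
It also contains adapt-then-combine updates, local steps without communication, accelerated gossip between gradient steps, and anchoring to the initial point. Our lower bound applies to networks in which all agents play the same role.

**Assumption 2.** For any agents $i$ and $i'$, some permutation of the agents maps $i$ to $i'$ and leaves $W$ unchanged.

Rings, tori, hypercubes and other Cayley graphs with translation-invariant weights satisfy this assumption.

## 4 Complexity Analysis

We now state the main result. No attempt has been made to optimize the constants.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $W$ satisfy Assumption 2, and let*
$$
\kappa\ge20,\qquad\zeta\ge1,\qquad 0<\varepsilon\le(C\kappa)^{-250}\wedge\zeta N^{-4}.
$$
*Then there are functions $f_1,\dots,f_N$ satisfying Assumption 1, in dimension $d\le N\varepsilon^{-1/10}$, such that the following holds. For every run of (3.1) with*
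$$
T\le\varepsilon^{-1/250}\qquad\text{and}\qquad R\le c\sqrt\kappa\,\log(1/\varepsilon)\,\tau_W(\varepsilon/\zeta), \tag{4.1}
$$
*every linear combination $\hat x$ of the vectors $x_i^{(t)}$, $z_i^{(t)}$ and $\nabla f_i(z_i^{(t)})$ satisfies $\|\hat x-x_*\|>\varepsilon$.*

The functions do not depend on the coefficients. The theorem therefore covers random schedules, line searches, and schedules tuned to the instance. It also covers any averaging or extrapolation of the iterates at the end of the run.

Taking the worst network with a given spectral gap yields the next result.

**Corollary 2.** *Let $\kappa\ge20$, $\zeta\ge1$, $0<\gamma\le1/2$ and $\varepsilon\le(C\kappa/\gamma)^{-250}$. There is a network with spectral gap $\gamma$ on which the conclusion of Theorem 1 holds whenever $T\le\varepsilon^{-1/250}$ and*
$$
R\le\frac c6\sqrt{\frac\kappa\gamma}\,\log\frac1\varepsilon\,\log\frac\zeta\varepsilon .
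$$

The agents may also choose their own coefficients, provided that they follow a common rule.

**Corollary 3.** *Suppose that each agent $i$ computes its own coefficients in (3.2) by a rule that is the same for all agents. The rule may use shared randomness, the values $f_i(x_i^{(t)})$, the inner products among the agent's present and past vectors $x_i^{(t)}$, $(\mathcal Wx^{(t)})_i$ and $\nabla f_i(x_i^{(t)})$, and $W$-averages of such scalars. Then the conclusion of Theorem 1 holds, with $R=T$.*

Examples include clipped and normalized gradients, norm-based AdaGrad, and Barzilai–Borwein stepsizes.

## 5 Comparison with Bias-Corrected Methods

We compare Theorem 1 with two known algorithms, each run with an optimal averaging polynomial. The first is NEAR-DGD [BBKW19]. The second is the variant of EXTRA known as NIDS or exact diffusion [LSY19, YYZS19]. Both analyses are standard, and we include them for completeness.

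**Proposition 4.** *Let Assumption 1 hold with $\kappa\ge3$, and let $\varepsilon\le1/(2\kappa)$. On any network, $\|x^{(T)}-\mathbf x_*\|_N\le\varepsilon$ is achieved*

*(a) by a single-state method, with $T=\lceil\kappa\log(2/\varepsilon)\rceil$ and $R\le2T\,\tau_W(\varepsilon/\zeta)$;*

*(b) by a method that carries two vectors per agent, with $T=\lceil2\kappa\log(2\zeta/\varepsilon)\rceil$ and $R=T\,\tau_W(1/2)$.*

For fixed $\kappa\ge20$, part (a) matches Theorem 1 in its dependence on the accuracy, the heterogeneity and the network.

When $\zeta=1$, the second vector saves a factor of order at least $\tau_W(\varepsilon)/\tau_W(1/2)$. On bounded-degree Cayley expanders [LPS88], the diameter bound shows that this factor is $\Omega(\log N)$. On the network (6.8) below with $\gamma=1/2$, it is of order $N$ once $\varepsilon$ is small enough.

Now fix $\kappa$, $\gamma$ and $\zeta$, and consider $k$ iterations of (3.2). Choosing $\log(1/\varepsilon)$ proportional to $\sqrt k$ in Corollary 2 gives a worst-case error of at least $\exp(-\mathcal O(\sqrt k))$. The restriction on $T$ holds automatically for large $k$. Chebyshev polynomials have real roots, so the method in (a) with Chebyshev averaging is a schedule of the form (3.2). The optimal worst-case error of DGD schedules is therefore $\exp(-\Theta(\sqrt k))$.

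| Constant | Role |
|---|---|
| $M=\lfloor\varepsilon^{-1/250}\rfloor$ | bound on the number of gradient steps |
| $L=20,\quad \mu=20/\kappa$ | smoothness and strong convexity |
| $n=\lfloor\log M/(6\sqrt\mu)\rfloor$ | length of the chain |
| $D=M^{20}$ | number of curvatures |
| $\delta=M^2\varepsilon$ | scale of the region containing the chain |
| $\theta=\delta M^{-3}$ | threshold of a link in the chain |
| $\beta=M^{-4}$ | heterogeneity of the chain |
| $\nu=\delta M^{-8}$ | error allowed per transition |
| $K=\frac15\tau_W(N\sqrt\varepsilon/\zeta)$ | rounds per window |

*Table 1: Constants used in the proof of Theorem 1.*

## 6 Proof of the Main Results

### 6.1 Proof of Theorem 1

The proof rests on several technical results, which are proved in Appendices A and B.

We hide a chain of $n$ coupled blocks in a small ball around the solution. Outside this ball each $f_i$ is a quadratic that reveals nothing about the chain. A gradient step inside the ball advances the chain, but heterogeneity tends to push the agents out, and they must communicate to return.

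Large coefficients make this heuristic insufficient. A fixed point of DGD satisfies $\eta^{-1}(I-\mathcal W)x=-\nabla F(x)$. A tiny disagreement can thus encode a correction vector, and a large mixing weight can read it out. We show that doing so prevents further progress in the recently reached blocks, because all blocks are multiplied by the same factor.

We use the constants in Table 1, and take $C$ so large that $M\ge\kappa\vee e^{36}$. Then
$$
T\le M,\qquad 1/M\le\mu\le1,\qquad 6\le n\le M,\qquad\varepsilon\le M^{-250},\qquad\delta\le M^{-248}.
$$
The condition $\varepsilon\le\zeta N^{-4}$ gives $N\sqrt\varepsilon/\zeta\le(\varepsilon/\zeta)^{1/4}$. Hence (2.1) implies
$$
\tau_W(\varepsilon/\zeta)\le20K. \tag{6.1}
$$
For a function $g$ on the spectrum, write $[g]=\frac1N\sum_{k\ge2}g(\lambda_k)$. By the definition of $K$, a polynomial $p$ of degree at most $4K$ satisfies $\max_{k\ge2}|p(\lambda_k)|\ge(N\sqrt\varepsilon/\zeta)|p(1)|$. Therefore
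$$
|p(1)|\le\frac{\zeta}{\sqrt\varepsilon}\,\big[\,|p|\,\big]\qquad\text{whenever }\deg p\le4K. \tag{6.2}
$$

#### 6.1.1 The hard instance

Let $\mathcal H=\{1+\mu+k\mu/D:k=1,\dots,D\}\subset[1,3]$, and let $\mathbb E_h$ denote the uniform average over $h\in\mathcal H$. A point $x$ consists of vectors $x_{j,h}\in\mathbb R^N$, indexed by $j=0,\dots,n$ and $h\in\mathcal H$. We call $(x_{j,h})_{h\in\mathcal H}$ its $j$-th *block*. Norms and gradients refer to the inner product
$$
\langle x,x'\rangle=\sum_{j=0}^n\mathbb E_h\,x_{j,h}^\top x'_{j,h}.
$$
This is a Euclidean space of dimension $d=(n+1)DN\le N\varepsilon^{-1/10}$.

In $\mathbb R^N$, let $u=\mathbf 1/\sqrt N$ and $v_i=e_i-\mathbf 1/N$. Then $u^\top v_i=0$, $|v_i|\le1$ and $\sum_iv_i=0$. Let $o$ be the point with $o_{0,h}=u/h$ and all other blocks zero. Define
$$
\begin{aligned}
G_i(x)&=\tfrac12\sum_{j=0}^n\mathbb E_h\,h|x_{j,h}|^2-(u+\zeta v_i)^\top\mathbb E_hx_{0,h},\\
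m_{i,j}(x)&=(u+\beta v_i)^\top\mathbb E_hx_{j,h}\quad(1\le j\le n),\qquad m_{i,0}(x)=\sqrt\mu\,\delta,\\
\Phi_i(x)&=\tfrac1{16}\sum_{j=1}^n\phi\big(m_{i,j-1}(x)-m_{i,j}(x)\big),\qquad\phi(w)=\tfrac12(|w|-\theta)_+^2,\\
\Delta_i(x)&=2\delta^2-\tfrac12\|x-o\|^2+\Phi_i(x).
\end{aligned}
$$
The function $\Phi_i$ is Nesterov's chain [Nes04], with links flattened near zero as in Woodworth and Srebro [WS16]. Let $\psi(0)=0$ and $\psi'(w)=1\wedge(w_+/\delta^2)$. The local losses are
$$
f_i=G_i+\psi(\Delta_i).
$$

**Lemma 5.** *These functions satisfy Assumption 1. If $\|x-o\|>3\delta$, then $\Delta_i(x)<0$. The $n$-th block of $x_*$ has norm greater than $\varepsilon$.*

It therefore suffices to show that block $n$ remains zero throughout the run.

#### 6.1.2 Reduction to polynomial recursions

An array $z=(z_1,\dots,z_N)$ has *profile* $(\sigma,r,y)$ if, for all $i$ and $h$,
$$
(z_i)_{0,h}=\sigma_hu+\zeta\,r_h(W)v_i,\qquad(z_i)_{j,h}=y_{j,h}(1)u+\beta\,y_{j,h}(W)v_i\quad(j\ge1).
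$$
Here $\sigma_h$ is a real number, and $r_h$ and $y_{j,h}$ are real polynomials. We usually suppress the index $h$.

**Lemma 6.** *Let $z$ have profile $(\sigma,r,y)$.*

*(a) For a polynomial $p$, the array $p(\mathcal W)z$ has profile $(p(1)\sigma,pr,py)$.*

*(b) If $z'$ also has a profile, then $\langle z_i,z_i'\rangle$ does not depend on $i$. Neither do $m_j:=m_{i,j}(z_i)$, $s:=\ps'(\Delta_i(z_i))\in[0,1]$ and $f_i(z_i)$. Moreover,*
$$
\|z_i-o\|^2=\mathbb E_h\Big\{(\sigma-1/h)^2+\zeta^2[r^2]+\sum_{j\ge1}\big(y_j(1)^2+\beta^2[y_j^2]\big)\Big\}.
$$

*(c) The array $\nabla F(z)$ has profile $\big((h-s)(\sigma-1/h),\ (h-s)r-1,\ ((h-s)y_j-\chi_j)_j\big)$, where*
$$
\chi_j=\frac s{16}\big\{\phi'(m_{j-1}-m_j)-\phi'(m_j-m_{j+1})\big\}, \tag{6.3}
$$
*and the second term is omitted for $j=n$.*

Starting from the zero profile, these rules assign a profile to every state, query and gradient in the run. We write $(\sigma^t,r^t,y^t)$ for the profile of the query $z^{(t)}$. A block $j\ge1$ is *empty* if all its polynomials are zero.

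Call $t$ a *visit* if $\|z_i^{(t)}-o\|\le3\delta$. At other times, Lemma 5 gives $s=0$ and $\chi_j=0$ for all $j$. At a visit, Lemma 6(b) gives, for every $h$ and every $j\ge1$,
$$
|\sigma-1/h|\le3\delta\sqrt D,\qquad[r^2]^{1/2}\le\frac{3\delta\sqrt D}\zeta,\qquad[y_j^2]^{1/2}\le\frac{3\delta\sqrt D}\beta. \tag{6.4}
$$
Using also the definition of $m_j$, which gives $|m_j|\le3\sqrt2\,\delta$, we have at a visit
$$
\big(\mathbb E_hy_j(1)^2\big)^{1/2}\le3\delta,\qquad|m_j-\mathbb E_hy_j(1)|\le3\beta\delta\le\theta/4,\qquad|\chi_j|\le2\delta. \tag{6.5}
$$

#### 6.1.3 Transitions between visits

Let $t<t'$ be consecutive visits, and let $s$ and $\chi_j$ take their values at time $t$. The first bound in (6.4) shows that $\sigma^t\ne0$, so $q_t(1)\ne0$. For each $h$, put $A_k=a_k-hb_kq_k$ and define
$$
\Lambda=q_{t'}\prod_{t<k<t'}A_k,\qquad S=\Lambda b_t,\qquad P=\Lambda\Big(\frac{a_t}{q_t}-(h-s)b_t\Big),\qquad Q=q_{t'}\sum_{k=t}^{t'-1}b_k\prod_{k<l<t'}A_l .
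$$
Thus $S$ and $Q$ are polynomials, and $P$ is a rational function that is finite at $1$. Finally, let $\Pi(h)=P(1)-sS(1)$.

**Lemma 7.** *For every $h\in\mathcal H$ and $j\ge1$,*
$$
r^{t'}=Pr^t+Q,\qquad y_j^{t'}=Py_j^t+\chi_jS, \tag{6.6}
$$
$$
\sigma^{t'}-\frac1h=P(1)\Big(\sigma^t-\frac1h\Big)+Q(1)+\frac{\Pi(h)-1}h. \tag{6.7}
$$

As a polynomial in $h$, the function $\Pi$ has only real roots. Consequently, a substantial gradient step cannot be undone at many curvatures at once. This leads to a dichotomy.

**Lemma 8.** *Every transition between consecutive visits has at least one of the following properties.*

- *It is **idle**: $|P(1)-1|\le3M^{-9}$ and $|S(1)|\le2M^{-10}$ for all $h\in\mathcal H$.*
- *It is **active**: $|Q(1)|\ge M^{-86}(1+|P(1)|)$ for all but at most $2M+1$ values of $h\in\mathcal H$.*

#### 6.1.4 Progress within a window

A *short window* is a set of consecutive steps whose charges $R_t$ sum to at most $K$. The next result is the core of the argument.

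**Proposition 9.** *Suppose that blocks $j$ and $j+1$ of the state are empty at the start of a short window. Let $t<t'$ be consecutive visits in this window.*

*(a) If the transition is idle, then $\mathbb E_h|y_l^{t'}(1)-y_l^t(1)|\le\nu$ for $l=j,j+1$.*

*(b) Suppose that it is active. Let $\omega_1,\omega_2\in[-1,1]$ satisfy $\omega_1\chi_j+\omega_2\chi_{j+1}=0$, and put $w=\omega_1y_j+\omega_2y_{j+1}$. Then $\mathbb E_h|w^t(1)|\le\nu$ and $\mathbb E_h|w^{t'}(1)|\le\nu$.*

Informally, neither kind of transition can appreciably increase the ratio of block $j+1$ to block $j$. This ratio starts at zero, so block $j+1$ stays below the threshold of the next link.

**Proposition 10.** *Let $1\le j\le n-2$. Suppose that blocks $j,\dots,n$ of the state are empty at the start of a short window. Then blocks $j+2,\dots,n$ are empty in every query, gradient and state computed during the window.*

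#### 6.1.5 Completing the proof of Theorem 1

Partition the steps greedily into windows. Take the longest available short window, or a single step if its charge alone exceeds $K$. Any two consecutive windows have total charge greater than $K$. Hence the number $J$ of windows is at most $2R/K+1$.

By (6.3), a single step can make at most one further block nonempty. By Proposition 10, a short window can make at most two further blocks nonempty. Initially, blocks $1,\dots,n$ are empty. If $R\le nK/8$, then $2J\le n/2+2<n$, so block $n$ remains empty throughout the run.

We have $n\ge\log M/(12\sqrt\mu)$ and $\log M\ge\frac1{500}\log(1/\varepsilon)$. Together with (6.1), this shows that (4.1) implies $R\le nK/8$ when $c$ is a small enough universal constant. Every vector $\hat x$ in the theorem then has zero $n$-th block, and Lemma 5 gives $\|\hat x-x_*\|>\varepsilon$. ∎

### 6.2 Proofs of Corollaries 2 and 3

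For Corollary 2, let $\rho=\varepsilon/\zeta$, $m=\lfloor\log(1/\rho)/(6\sqrt\gamma)\rfloor$ and $N=4m+2$. Since $\gamma^{-1/2}\le\rho^{-1/500}$ and $C$ is large, we have $6\le N\le\rho^{-1/4}$. Let $\Sigma$ be the cyclic shift on $\mathbb R^N$, and set
$$
W=\frac{1-\gamma}4\big(2I+\Sigma+\Sigma^\top\big)+\frac\gamma N\mathbf 1\mathbf 1^\top. \tag{6.8}
$$
This matrix satisfies Assumption 2. Its eigenvalues other than $1$ are $(1-\gamma)\cos^2(\pi k/N)$ for $k=1,\dots,N-1$.

Let $p$ have degree at most $m$ and satisfy $p(1)=1$. Then $g(\vartheta)=p((1-\gamma)\cos^2(\vartheta/2))$ is a trigonometric polynomial of degree at most $m$. Discrete Parseval and Cauchy–Schwarz give
$$
\frac1N\sum_{k=0}^{N-1}g(2\pi k/N)^2\ge\frac{\|g\|_\infty^2}{2m+1}=\frac{2\|g\|_\infty^2}N .
$$
Removing the term $k=0$ shows that $\|g\|_\infty\le\sqrt N\max_{k\ge2}|p(\lambda_k)|$. The Chebyshev growth bound for polynomials outside $[0,1-\gamma]$ now yields
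$$
1\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^m\|g\|_\infty\le e^{3m\sqrt\gamma}\|g\|_\infty\le\rho^{-5/8}\max_{k\ge2}|p(\lambda_k)|.
$$
Thus $\tau_W(\rho)\ge m+1\ge\log(1/\rho)/(6\sqrt\gamma)$, and Theorem 1 gives the claim.

For Corollary 3, condition on the shared randomness and argue by induction on $t$. Suppose that all arrays computed so far have profiles. By Lemma 6(b), the rule receives the same inputs at every agent, so all agents choose the same coefficients. The next state therefore has a profile. The whole run has the form (3.2), and Theorem 1 applies. ∎

### 6.3 Proof of Proposition 4

The map $\mathcal G(x)=x-\nabla F(x)/L$ is $(1-1/\kappa)$-Lipschitz. The array $\nabla F(\mathbf x_*)/L$ has zero mean and norm at most $\zeta$.

**(a)** Let $p$ attain $\tau_W(\varepsilon/(2\kappa\zeta))$. By (2.1), its degree is at most $2\tau_W(\varepsilon/\zeta)$. The iteration $x^{(t+1)}=p(\mathcal W)\mathcal G(x^{(t)})$ satisfies
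$$
\|x^{(t+1)}-\mathbf x_*\|_N\le(1-1/\kappa)\|x^{(t)}-\mathbf x_*\|_N+\frac\varepsilon{2\kappa}.
$$
After $T$ steps, the error is at most $e^{-T/\kappa}+\varepsilon/2\le\varepsilon$.

**(b)** Let $p$ attain $\tau_W(1/2)$, and let $U=\frac23(I-p(\mathcal W))$. The kernel of $U$ is the consensus subspace, and its other eigenvalues lie in $[1/3,1]$. Starting from $x=\xi=0$, iterate
$$
\tilde x=\mathcal G(x)-\xi,\qquad x^+=\tilde x-U\tilde x,\qquad\xi^+=\xi+U\tilde x.
$$
Put $g=\mathcal G(x)-\mathcal G(\mathbf x_*)$ and $e=\xi+\nabla F(\mathbf x_*)/L$. Then $e$ has zero mean and $\tilde x-\mathbf x_*=g-e$. On the kernel of $U$, we have $x^+-\mathbf x_*=g$. On an eigenspace with eigenvalue $\lambda>0$, expanding the squares gives
$$
\|x^+-\mathbf x_*\|^2+\frac{\|e^+\|^2}\lambda=\|g\|^2+(1-\lambda)\frac{\|e\|^2}\lambda-\lambda(1-\lambda)\|g-e\|^2.
$$
Hence $\|x-\mathbf x_*\|_N^2+\|(U^\dagger)^{1/2}e\|_N^2$ contracts by a factor of at most $1-1/\kappa$ at each step. Its initial value is at most $1+3\zeta^2\le4\zeta^2$, which gives the claim. ∎

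## 7 Conclusion

No schedule of stepsizes and mixing weights can replace the correction vector in decentralized gradient methods. On every vertex-transitive network, for a fixed condition number and high accuracy, averaging almost exactly after each gradient step is optimal up to a constant factor among single-state methods that take at most $\varepsilon^{-1/250}$ gradient steps.

Several questions remain open. Our upper and lower bounds differ by a factor of $\sqrt\kappa$, and we do not know whether the restriction on the number of gradient steps can be removed. The hard instance is not quadratic, and its dimension grows with $1/\varepsilon$. The theorem also does not cover coordinatewise updates, weights tuned separately on each edge, or oracles that solve local subproblems exactly.

## A Proofs of the Key Technical Results

### A.1 Proof of Proposition 9

**(a)** By (6.6), we have $y_l^{t'}(1)-y_l^t(1)=(P(1)-1)y_l^t(1)+\chi_lS(1)$. By (6.5), the average of its absolute value is at most $9\delta M^{-9}+4\delta M^{-10}\le\nu$.

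**(b)** The choice of $\omega_1,\omega_2$ cancels the forcing in (6.6), so $w^{t'}=Pw^t$. We also have $r^{t'}=Pr^t+Q$. Eliminating $P$ gives the polynomial identity
$$
Qw^t=r^{t'}w^t-r^tw^{t'}. \tag{A.1}
$$
The factor $P$, on which we have no bound, has disappeared. This step depends on having a single state. With two states $P$ would be a matrix, and the elimination would fail.

The right side of (A.1) is small on $\lambda_2,\dots,\lambda_N$. Indeed, (6.4) and Cauchy–Schwarz give, for every $h$,
$$
\big[\,|Qw^t|\,\big]\le2\cdot\frac{3\delta\sqrt D}\zeta\cdot\frac{6\delta\sqrt D}\beta=\frac{36\delta^2M^{24}}\zeta .
$$

The left side has low degree. Blocks $j$ and $j+1$ are empty at the start of the window. Each step $k$ raises their degree by at most $2R_k$, and forming the query at time $t$ adds at most $R_t$. Thus $\deg w^t\le2K$. The definition of $Q$ likewise gives $\deg Q\le2K$. By (6.2),
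$$
|Q(1)|\,|w^t(1)|\le36\delta^2M^{24}/\sqrt\varepsilon .
$$
For every $h$ outside the exceptional set of Lemma 8, it follows that
$$
|w^t(1)|+|w^{t'}(1)|=(1+|P(1)|)\,|w^t(1)|\le\frac{36\delta^2M^{110}}{\sqrt\varepsilon}=36\delta M^{112}\sqrt\varepsilon\le36\delta M^{-13}\le\frac\nu2 .
$$
By (6.5) and Cauchy–Schwarz, the exceptional values contribute at most $6\delta\sqrt{(2M+1)/D}\le\nu/2$ to each of the two averages. ∎

### A.2 Proof of Proposition 10

At a visit $t$ in the window, define
$$
Y_t=\mathbb E_h|y_j^t(1)|,\qquad Z_t=\mathbb E_h|y_{j+1}^t(1)|,\qquad\varrho_t=\frac{Z_t}{Y_t\vee(\theta/4)} .
$$
Note that $\nu/(\theta/4)=4M^{-5}$. We prove the following statement by induction on $k\ge0$. At the $(k+1)$-st visit in the window, $\varrho_t\le8kM^{-5}$, and blocks $j+2,\dots,n$ of the state are empty.

There is no forcing at times that are not visits, so empty blocks stay empty at those times. This proves the statement for $k=0$. It also proves the proposition if the window contains no visit.

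Suppose that the statement holds at a visit $t$. Since $k\le M$ and $Y_t\vee(\theta/4)\le3\delta$,
$$
Z_t\le24\delta M^{-4}\le\theta/4 .
$$
By (6.5), $|m_{j+1}|\le\theta/2$. Also, $m_l=0$ for $l\ge j+2$. Because $\phi'$ vanishes on $[-\theta,\theta]$, equation (6.3) gives $\chi_l=0$ for all $l\ge j+2$. These blocks therefore remain empty until the next visit $t'$, or until the end of the window. It remains to bound $\varrho_{t'}$, and we distinguish three cases.

*Case 1: the transition is idle.* By Proposition 9(a) and $\varrho_t\le1$,
$$
Z_{t'}\le\varrho_t\big(Y_t\vee(\theta/4)\big)+\nu\le\varrho_t\big(Y_{t'}\vee(\theta/4)\big)+2\nu .
$$
Hence $\varrho_{t'}\le\varrho_t+8M^{-5}$.

*Case 2: the transition is active and $\chi_{j+1}=0$.* Apply Proposition 9(b) with $(\omega_1,\omega_2)=(0,1)$. This gives $Z_{t'}\le\nu$, so $\varrho_{t'}\le4M^{-5}$.

*Case 3: the transition is active and $\chi_{j+1}\ne0$.* We must have $Y_t>\theta/4$. Otherwise (6.5) would give $|m_j|\le\theta/2$, and (6.3) would give $\chi_{j+1}=0$.

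Choose $\omega_1,\omega_2$ with $\omega_1\chi_j+\omega_2\chi_{j+1}=0$ and $|\omega_1|\vee|\omega_2|=1$. Proposition 9(b) at time $t$ gives $|\omega_1|Y_t\le Z_t+\nu$. Therefore
$$
|\omega_1|\le\varrho_t+4M^{-5}<1,
$$
which forces $|\omega_2|=1$. Proposition 9(b) at time $t'$ now gives $Z_{t'}\le|\omega_1|Y_{t'}+\nu$. Hence $\varrho_{t'}\le\varrho_t+8M^{-5}$.

In all three cases the statement holds at $t'$, which completes the induction. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5

**Localization.** Since $|u+\beta v_i|^2\le2$, we have $\sum_{j\ge1}m_{i,j}(x)^2\le2\|x-o\|^2$. Using $\phi(a-b)\le a^2+b^2$, we obtain
$$
0\le\Phi_i(x)\le\frac{\delta^2}{16}+\frac14\|x-o\|^2,\qquad\Delta_i(x)\le\frac{33}{16}\delta^2-\frac14\|x-o\|^2 .
$$
Thus $\Delta_i(x)<0$ whenever $\|x-o\|>3\delta$.

**Curvature.** Along any line with unit speed, the functions $\Phi_i$, $\Delta_i$ and $f_i$ are continuously differentiable and piecewise polynomial. It suffices to bound their second derivatives on each piece. Since $0\le\phi''\le1$, we have $0\le\Phi_i''\le\frac1{16}\cdot4\cdot2=\frac12$. Hence $-1\le\Delta_i''\le-\frac12$.

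It follows that $\nabla\Delta_i$ is $1$-Lipschitz. As $\|\nabla\Delta_i(o)\|\le\delta$, we have $\|\nabla\Delta_i\|\le4\delta$ wherever $\Delta_i\ge0$. Therefore
$$
f_i''=G_i''+\psi'(\Delta_i)\Delta_i''+\psi''(\Delta_i)(\Delta_i')^2\in[\mu,\ 1+2\mu+16]\subset[\mu,20].
$$

**The minimizer.** Let $\bar x$ minimize $\frac1N\sum_i(G_i+\Delta_i)$. Up to an additive constant, this function equals
$$
\frac12\sum_{j=0}^n\mathbb E_h(h-1)|x_{j,h}-o_{j,h}|^2+\frac1N\sum_i\Phi_i(x). \tag{B.1}
$$
Its value at $o$ is at most $\mu\delta^2/32$, so $\|\bar x-o\|\le\delta/4$. Thus $\Delta_i(\bar x)>\delta^2$, and $f_i-G_i-\Delta_i$ is constant near $\bar x$. It follows that $x_*=\bar x$.

Since $\nabla G_i(o)$ has norm $\zeta|v_i|\le\zeta$, we conclude that
$$
\|x_*\|\le\frac1{1+\mu}+\frac\delta4\le1,\qquad\|\nabla f_i(x_*)\|\le\zeta+\frac{3\delta}4+4\delta\le20\zeta .
$$
This verifies Assumption 1.

**The last block.** By $\sum_iv_i=0$ and Jensen's inequality, projecting each $x_{j,h}$ onto $u$ does not increase (B.1). Hence every $(x_*)_{j,h}$ is a multiple of $u$. Let $m_j=u^\top\mathbb E_h(x_*)_{j,h}$ for $j\ge1$. Minimizing (B.1) with these averages fixed shows that $(m_1,\dots,m_n)$ minimizes
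$$
\frac{\tilde\mu}2\sum_{j=1}^nm_j^2+\frac1{16}\sum_{j=1}^n\phi(m_{j-1}-m_j),\qquad m_0=\sqrt\mu\,\delta, \tag{B.2}
$$
where $\tilde\mu=(\mathbb E_h(h-1)^{-1})^{-1}\in[\mu,2\mu]$.

If $\phi(w)$ is replaced by $w^2/2$, the optimality conditions become a linear recurrence with solution
$$
\hat m_j=m_0\,\frac{\cosh((n+\frac12-j)\omega)}{\cosh((n+\frac12)\omega)},\qquad\text{where }\ \omega>0,\quad 2\cosh\omega-2=16\tilde\mu .
$$
Here $\omega\le4\sqrt{\tilde\mu}\le6\sqrt\mu$, so $\hat m_n\ge m_0e^{-n\omega}\ge\delta M^{-3/2}$.

Since $|\phi'(w)-w|\le\theta$, the gradient of (B.2) at $\hat m$ has norm at most $\theta\sqrt n/8$. Strong convexity gives
$$
|m_n-\hat m_n|\le\frac{\theta\sqrt n}{8\mu}\le\frac18\delta M^{-3/2}.
$$
The $n$-th block of $x_*$ therefore has norm at least $m_n\ge\frac78\delta M^{-3/2}>\delta M^{-2}=\varepsilon$. ∎

### B.2 Proof of Lemma 6

The symmetry of $W$ and the identity $W\mathbf 1=\mathbf 1$ give $\sum_{i'}W_{ii'}v_{i'}=Wv_i$. This proves (a) for $p(\lambda)=\lambda$, and hence for every polynomial $p$.

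By Assumption 2, every polynomial in $W$ has a constant diagonal. For polynomials $p$ and $\tilde p$, it follows that
$$
\big(p(W)v_i\big)^\top\tilde p(W)v_i=\frac1N\Big(\operatorname{tr}\,(p\tilde p)(W)-p(1)\tilde p(1)\Big)=[p\tilde p],\qquad u^\top p(W)v_i=0 .
$$
Each quantity in (b) is determined by inner products of these two forms, so it does not depend on $i$. The same identities give the formula for $\|z_i-o\|^2$.

Finally, with $s=\psi'(\Delta_i(z_i))$, we have $\nabla f_i(z_i)=\nabla G_i(z_i)-s(z_i-o)+s\nabla\Phi_i(z_i)$. Its components in block $0$ and in block $j\ge1$ are, respectively,
$$
(h-s)(z_i)_{0,h}+\frac sh\,u-(u+\zeta v_i)\qquad\text{and}\qquad(h-s)(z_i)_{j,h}-\chi_j(u+\beta v_i).
$$
This proves (c). ∎

### B.3 Proof of Lemma 7

Let $(\hat\sigma^k,\hat r^k,\hat y^k)$ be the profile of the state $x^{(k)}$. The query then has profile $(q_k(1)\hat\sigma^k,q_k\hat r^k,q_k\hat y^k)$. Put $E=a_t/q_t-(h-s)b_t$. By Lemma 6(c), step $t$ gives
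$$
\hat r^{t+1}=Er^t+b_t,\qquad\hat y_j^{t+1}=Ey_j^t+\chi_jb_t,\qquad\hat\sigma^{t+1}=E(1)\sigma^t+b_t(1)\Big(1-\frac sh\Big).
$$
The steps $t<k<t'$ are not visits, so
$$
\hat r^{k+1}=A_k\hat r^k+b_k,\qquad\hat y_j^{k+1}=A_k\hat y_j^k,\qquad\hat\sigma^{k+1}=A_k(1)\hat\sigma^k+b_k(1).
$$
Iterating these relations and multiplying by $q_{t'}$ gives (6.6). It also gives $\sigma^{t'}=P(1)\sigma^t+Q(1)-sS(1)/h$, which rearranges to (6.7). ∎

### B.4 Proof of Lemma 8

We have
$$
\Pi(h)=q_{t'}(1)\Big(\frac{a_t(1)}{q_t(1)}-hb_t(1)\Big)\prod_{t<k<t'}\big(a_k(1)-hb_k(1)q_k(1)\big).
$$
Thus $\Pi$ is a product of at most $M$ real affine functions of $h$. If $b_t(1)=0$, then $S(1)=0$ for every $h$. Otherwise,
$$
\Pi(h)=(h_0-h)\,S(1),\qquad h_0=\frac{a_t(1)}{b_t(1)q_t(1)}. \tag{B.3}
$$
Let $\mathcal E=\{h\in\mathbb R:|\Pi(h)-1|\le M^{-64}\}$. The spacing of the grid $\mathcal H$ is $\mu/D\ge M^{-21}$.

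*Case 1: $\mathcal E$ contains more than $2M$ points of $\mathcal H$.* We show that the transition is idle. If $\Pi$ is constant, it is nonzero, so each of its factors is constant. Then $b_t(1)=0$, $S(1)=0$ and $P(1)=\Pi$, and the claim follows.

If $\Pi$ is not constant, then $(\Pi-1)^2-M^{-128}$ has degree at most $2M$ and tends to $+\infty$ in both directions. Hence $\mathcal E$ is a union of at most $M$ intervals. One of them contains three consecutive grid points, and $|\log\Pi|\le2M^{-64}$ on that interval. The second difference at these three points yields a point $h'\in[1,3]$ with
$$
\sum_{k}\frac1{(h'-h_k)^2}=-(\log\Pi)''(h')\le8M^{-64}M^{42}=8M^{-22},
$$
where the $h_k$ are the roots of $\Pi$.

All the roots are real, so every term of the sum is positive. Each root is therefore at distance at least $M^{11}/3$ from $h'$, and at least $M^{10}$ from $[1,3]$. On $[1,3]$, it follows that $\Pi>0$ and $|(\log\Pi)'|\le M^{-9}$. The grid has diameter at most $1$, so $|\Pi(h)-1|\le2M^{-9}$ for all $h\in\mathcal H$. By (B.3), $|S(1)|\le2M^{-10}$. Since $P(1)=\Pi(h)+sS(1)$, the transition is idle.

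*Case 2: $\mathcal E$ contains at most $2M$ points of $\mathcal H$.* Discard these points. If $b_t(1)\ne0$, also discard any grid point with $|h-h_0|<M^{-21}/2$; there is at most one. At each remaining point, $|S(1)|\le2M^{21}|\Pi(h)|$ and $|\Pi(h)-1|>M^{-64}$. Therefore
$$
1+|P(1)|\le3M^{21}\big(1+|\Pi(h)|\big)\le9M^{85}\,|\Pi(h)-1| .
$$
Combining this with (6.7), (6.4) and $h\le3$ gives
$$
|Q(1)|\ge\Big(\frac{M^{-85}}{27}-3\delta M^{10}\Big)\big(1+|P(1)|\big)\ge M^{-86}\big(1+|P(1)|\big).
$$
Hence the transition is active. ∎
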